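# Prediction Despite Chaos: The Ergodic Hypothesis for Learning in Large Zero-Sum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Learning agents in a zero-sum network need not settle at equilibrium. Piliouras and Shamma enclosed the limit sets of replicator dynamics in a product of simplices. For games with a fully mixed equilibrium they showed that this relaxation is tight in the worst case over initial conditions. This leaves open the behavior of the one trajectory that is actually played. Statistical mechanics suggests an answer, but it rests on an ergodic hypothesis that has been assumed for such dynamics since Kerner's work of 1957.

We prove this hypothesis for local features of large random networks. Take any separable zero-sum game with a fully mixed equilibrium, join $n$ copies of it by arbitrarily weak Gaussian zero-sum interactions, and draw the initial strategies from the invariant Dirichlet law. The dynamics is deterministic from then on. As $n\to\infty$, the infinite-time statistics of any fixed set of agents along a single trajectory converge in probability to the Dirichlet law. Hence the limit set of one typical trajectory, as seen by these agents, fills the whole convex relaxation. No small parameter, added noise or hyperbolicity assumption is used.

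## 1 Introduction

An observer of a learning system sees one trajectory. If it does not converge, she will want to know which states keep recurring and what fraction of the time is spent near each of them.

For replicator dynamics in zero-sum networks, Piliouras and Shamma [21] answered a worst-case form of the first question. If the game has a fully mixed equilibrium $q$, the flow conserves volume and the K-L divergence from $q$, so it is Poincaré recurrent. It follows that for every continuous feature $\mathcal F$ of the state,

$$\sup_x\ \limsup_{t\to\infty}\mathcal F(\Phi(x,t))=\max\mathcal F. \tag{1.1}$$

The supremum over starting points is essential in their argument: the trajectory that keeps returning to a state is one that started next to it. Recurrence says nothing about where else a trajectory goes. In a small game it may go almost nowhere, and simulations of Rock-Paper-Scissors show invariant tori interwoven with chaotic orbits [22].

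The traditional expectation is that these obstructions disappear in large systems. A small part of a large system should forget where it started and sample a Gibbs distribution. For smooth nonlinear systems without noise this ergodic hypothesis is seldom provable. We prove it for randomly coupled zero-sum games.

**Our results** Fix a separable zero-sum game $\Gamma$ with a fully mixed equilibrium $q$, and any $\varepsilon,\beta>0$. Join $n$ copies of $\Gamma$ by independent Gaussian zero-sum games of strength $\varepsilon/\sqrt n$ that keep $q$ an equilibrium. Let the initial strategy of each agent $i$ be drawn independently from the Dirichlet law with parameter $\beta q_i$. Theorem 3.1 states that, for every continuous feature $\mathcal F$ of finitely many agents,

$$\lim_{T\to\infty}\frac1T\int_0^T\mathcal F(\Phi(x,t))\,dt\ \xrightarrow[n\to\infty]{}\ \mathrm E_{\rm Dirichlet}\,\mathcal F\qquad\text{in probability.}$$

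Time goes to infinity first, so this is a statement about the true long-run behavior of finite games. It removes the supremum from (1.1): a single typical trajectory asymptotically attains the maximum. It also gives a closed formula for the long-run average of every polynomial feature.

The proof begins with a standard step. A few agents feel the rest of the network as a Gaussian force together with a delayed reaction to their own play. The covariance of this force is unknown, because it is the autocorrelation of the very motion that the force produces. We draw two conclusions from this self-consistency. The force has a bounded spectral density. More delicately, the logarithm of this density is locally integrable, because a path and a nonlinear function of it cannot both avoid the same frequencies. These facts let us send signals in from the distant past that drive the agents towards pure strategies, where the dynamics is explicit. This rules out all invariant functions of the limit system.

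**A benchmark example: Rock-Paper-Scissors** Suppose two agents play Rock-Paper-Scissors and start very near the uniform strategy. In isolation they stay near it forever. Now place them among many other such pairs, which start from uniformly random mixed strategies ($\beta=3$), and switch on the weak interactions. In a large network the two agents' strategies become, in their long-run statistics, nearly independent and uniform on the triangle. Each plays Rock with probability above $1/2$ for a quarter of the time, and above $0.9$ for one percent of the time. These limiting figures do not depend on $\varepsilon$.

**Related Work** The conservative structure of zero-sum replicator dynamics goes back to Akin and Losert [1] and Hofbauer [12]. The recurrence theorem of [21] has been extended to regularized learning [19] and to games with self-interaction [9], and has been given a Hamiltonian interpretation [2]. Biggar and Shames [6] determine the global attractor in two-player zero-sum games. These results do not determine the distribution of an individual orbit. Invariant measures of chaotic discrete-time game dynamics are studied in [5].

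Kerner [16] introduced the Gibbs law for conservative Lotka-Volterra systems, which are closely related to zero-sum replicator systems, and postulated that it describes time averages. Random antisymmetric interactions have been analyzed by non-rigorous mean-field methods [11, 20]. The study of Pearce, Agarwala and Fisher [20] is closest to our setting. Khinchin's theorem [17] concerns sums over all particles, which are nearly constant on the energy surface. A single agent's strategy is far from constant, so that argument does not apply. Rigorous mean-field limits for random couplings, such as [4], concern bounded time intervals.

Our limit equation is a generalized Langevin equation [10, 23]. Such equations need not be ergodic [3]. Jakšić and Pillet [14] proved ergodicity for a particle in a prescribed heat bath whose spectral density has a polynomial lower bound. No such bound is available here. We borrow from them the use of incoming and outgoing waves, and from Hopf [13] the comparison of asymptotic trajectories. To our knowledge, Theorem 3.1 is the first proof of the ergodic hypothesis for deterministic learning in large zero-sum networks.

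## 2 Preliminaries

The letter $K$ denotes a constant that may change from line to line.

**2.1 Randomly coupled zero-sum games** In a polymatrix game $\Gamma$, agent $i$ has a finite strategy set $S_i$, a mixed strategy $x_i\in\Delta(S_i)$, and payoff $u_i(x)=\sum_{l\ne i}x_i^{\mathrm T}A^{i,l}x_l$. The game is *separable zero-sum* if $\sum_iu_i\equiv0$. We fix such a game with a fully mixed Nash equilibrium $q$. Its state space $\mathcal S=\times_i\Delta(S_i)$ has dimension $d\ge1$. We also fix $\varepsilon,\beta>0$.

**Definition 2.1.** *The game $\Gamma_n$ consists of $n$ copies of $\Gamma$. In addition, any two agents $i,l$ in different copies play the zero-sum game in which $l$ pays $i$ the amount*
$$\frac{\varepsilon}{\sqrt n}\,(x_i-q_i)^{\mathrm T}G^{i,l}(x_l-q_l).$$
*There is one matrix $G^{i,l}$ for each unordered pair, and all entries are independent standard Gaussians.*

Thus $\Gamma_n$ is separable zero-sum, with equilibrium $(q,\dots,q)$. If $\Gamma$ has a single agent and no payoffs, then $\Gamma_n$ is a purely random network on the complete graph.

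**2.2 Replicator Dynamics** The replicator flow $\Phi$ is defined by $\dot x_{ia}=x_{ia}(u_i(a,x_{-i})-u_i(x))$. Let $P_i$ be the orthogonal projection of $\mathbb R^{S_i}$ onto the vectors with zero sum, and put $y_i=P_i\ln x_i$. This identifies the interior of $\mathcal S$ with $\mathbb R^d$. The cross entropy and its gradient are
$$V(y)=\sum_i\Big(\ln\sum_ae^{y_{ia}}-q_i\cdot y_i\Big),\qquad \varphi(y)=\nabla V(y)=x-q .$$
The function $V$ is convex, its derivatives of every positive order are bounded, and $\varphi$ is 1-Lipschitz.

Since $q$ is a fully mixed equilibrium, the dynamics of $\Gamma$ reads $\dot y=J\varphi(y)$, where $J$ has blocks $P_iA^{i,l}P_l$. Differentiating $\sum_iu_i\equiv0$ twice shows that $J$ is antisymmetric. For several copies, $V$ denotes the sum over the copies and $J$ the block diagonal matrix. The state $Y\in\mathbb R^{nd}$ of $\Gamma_n$ obeys
$$\dot Y=A\varphi(Y),\qquad A=J+\frac{\varepsilon}{\sqrt n}G. \tag{2.1}$$
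Here $G$ is antisymmetric, with zero diagonal blocks and independent standard Gaussian entries above them.

The vector field (2.1) is divergence free and conserves $V$. Hence, for every $G$, it preserves $\nu^{\otimes n}$, where $\nu(dy)\propto e^{-\beta V(y)}dy$. Since $dy\propto dx/\prod x_{ia}$, under $\nu$ the strategies $x_i$ are independent with laws Dirichlet$(\beta q_i)$. We draw the initial state from $\nu^{\otimes n}$, independently of $G$. Probabilities refer to both.

**2.3 Local features** A *local feature* is a continuous function $\mathcal F:\mathcal S^k\to\mathbb R$ of the first $k$ copies, with $k$ fixed. Its *long-run average* is
$$\overline{\mathcal F}=\lim_{T\to\infty}\frac1T\int_0^T\mathcal F(\Phi(x,t))\,dt.$$
By Birkhoff's theorem this limit exists almost surely. For each $G$ it is the conditional expectation of $\mathcal F$ given the invariant sets.

**2.4 Stationary processes** Let $X$ be a mean-square continuous stationary process, not necessarily centered. Its spectral measure is the even measure $\sigma_X$ with $\mathrm E[X(t)\cdot X(0)]=\frac1{2\pi}\int e^{i\omega t}d\sigma_X$. We write $\rho_X$ for the density of its absolutely continuous part. On a window $[0,T]$ put
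$$\omega_j=2\pi j/T,\qquad \hat X_j=T^{-1/2}\int_0^Te^{-i\omega_jt}X(t)\,dt,\qquad v^X_j=\mathrm E|\hat X_j|^2 .$$

**Lemma 2.1.** *The step function equal to $v_j^X$ on the cell $[\omega_j,\omega_{j+1})$ has integral $\sigma_X(\mathbb R)$. As $T\to\infty$ it converges to $\sigma_X$ weakly and to $\rho_X$ in measure. If $\sigma_X$ is absolutely continuous, it converges in $L^1$.*

*Proof.* The $v_j^X$ are Fejér means of $\sigma_X$. By Parseval's identity, the step function is the image of $\sigma_X$ under a Markov kernel concentrated at scale $1/T$. This gives weak convergence. Convergence in $L^1$ is clear for continuous densities of compact support, and extends to all densities by contraction. The image of a singular measure concentrates near a compact null set, up to arbitrarily small mass. $\square$

**2.5 Measure theory and paving** Let $\mu$ be a probability measure on a Polish space. A family of random points $Z$ is *uniformly absolutely continuous* (u.a.c.) if $\sup_Z\mathrm P(Z\in E)\to0$ as $\mu(E)\to0$. The first part of the next lemma follows from Lusin's theorem, and the second from the definition.

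**Lemma 2.2.** *Let $Z_j,Z_j'$ be u.a.c. and let $F$ be measurable. If $\mathrm{dist}(Z_j,Z_j')\to0$ in probability, then $F(Z_j)-F(Z'_j)\to0$ in probability. If $F_j\to F$ in $\mu$-measure, then $F_j(Z_j)-F(Z_j)\to0$ in probability.*

Let $\gamma$ be the law of a continuous centered stationary Gaussian process with spectral measure $\rho\,d\omega$. Its Cameron-Martin space $\mathcal H$ consists of the real functions $c$ with $\|c\|^2_{\mathcal H}=\frac1{2\pi}\int|\hat c|^2/\rho<\infty$. These functions are continuous and vanish at infinity. We use three standard facts [8]:

- For $c\in\mathcal H$ we have $\gamma(E+c)\le e^{\|c\|_{\mathcal H}^2/2}\gamma(E)^{1/2}$.
- A function that is a.e. invariant under each shift from $\mathcal H$ is a.e. constant.
- A continuous linear functional on $\mathcal H$ has an a.e. unique measurable linear extension, which is jointly Gaussian with the process.

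Finally, we need the paving theorem of Marcus, Spielman and Srivastava.

**Theorem 2.1.** [18] *For every $\delta>0$ there is an integer $r$ with the following property. The index set of any Hermitian matrix $M$ with zero diagonal splits into $r$ classes, each giving a principal submatrix of norm at most $\delta\|M\|$.*

## 3 Ergodicity of Large Networks

**Theorem 3.1.** *Let $\Gamma$ be any separable zero-sum game with a fully mixed equilibrium, and let $\varepsilon,\beta>0$. For every local feature $\mathcal F$ of $\Gamma_n$,*
$$\lim_{n\to\infty}\mathrm E\,\Big|\overline{\mathcal F}-\int\mathcal F\,d\nu^{\otimes k}\Big|=0 .$$

We identify the limiting motion of $k$ copies on bounded time intervals, prove that it is ergodic, and then return to finite networks.

**3.1 The network as seen by a few agents** Let $C$ be a real positive definite function with $C(0)-C(t)\le Kt^2$. Let $\gamma$ be the law of a continuous $\mathbb R^{kd}$-valued process $\eta$ whose coordinates are independent centered Gaussian processes with covariance $C$. On pairs $z=(y_0,\eta)$ we use locally uniform convergence and the measure $\mu=\nu^{\otimes k}\otimes\gamma$. The *solution from $z$* is the unique global solution of
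$$\dot y(t)=J\varphi(y(t))+\eta(t)-\beta\int_0^tC(t-s)\varphi(y(s))\,ds,\qquad y(0)=y_0. \tag{3.1}$$
By Gronwall's inequality it depends continuously on $z$ and $C$. Under $\mu$ its $k$ blocks are independent and identically distributed. Equation (3.1) defines a flow
$$\Psi^tz=\Big(y(t),\ \eta(t+\cdot)-\beta\int_0^tC(t+\cdot-s)\varphi(y(s))\,ds\Big).$$

**Theorem 3.2.** *Every sequence of values of $n$ tending to infinity has a subsequence for which there is a function $C$ as above with the following properties. For every $k$ and $T$, the path of the first $k$ copies on $[0,T]$ converges in law to the solution of (3.1) under $\mu$. Moreover, for $k=1$,*
$$C(t)=\varepsilon^2\,\mathrm E[\varphi(y(t))\cdot\varphi(y(0))]. \tag{3.2}$$

The proof is a cavity argument, given in Appendix B. From now on we fix a $C$ that satisfies (3.2).

For a continuous function $c$, write $z+c=(y_0,\eta+c)$. The bijection $U_t^cz=\Psi^t(z+c)-c(t+\cdot)$ describes the motion under an external force $c$. Put
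$$\mathcal W^c_t(z)=\beta\int_0^tc(s)\cdot\varphi(y(s))\,ds,$$
where $y$ is the solution from $z+c$. The next lemma is a form of Jarzynski's identity [15].

**Lemma 3.1.** *For all $t\in\mathbb R$ and all measurable $\chi\ge0$,*
$$\mathrm E\big[\chi(U^c_tz)\,e^{-\mathcal W_t^c(z)}\big]=\mathrm E\chi(z).$$
*In particular, $\Psi$ preserves $\mu$.*

*Proof.* Suppose first that the spectral measure of $C$ has finite support. Then $C(t)=v^{\mathrm T}e^{t\Omega}v$ for a finite antisymmetric matrix $\Omega$. Each coordinate of $\eta$ has the form $v^{\mathrm T}e^{t\Omega}\xi$ for a standard Gaussian vector $\xi$. The map $U_t^c$ is induced by the system
$$\dot y=J\varphi(y)+v^{\mathrm T}\xi+c,\qquad \dot\xi=\Omega\xi-\beta v\varphi(y),$$
with one $\xi$ for each coordinate. This system is divergence free, and $\frac d{dt}(\beta V+|\xi|^2/2)=\beta c\cdot\varphi$. The identity is then a change of variables.

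In general, approximate the spectral measure by finitely supported ones with bounded second moments. The corresponding Gaussian laws converge weakly. The weight is bounded and continuous, so the identity passes to the limit for bounded continuous $\chi$, and hence holds for all $\chi$. $\square$

**3.2 The spectrum of the force** In this subsection $k=1$.

**Theorem 3.3.** *The spectral measure of $C$ has a bounded density $\rho$. Convolution with $\beta C\mathbf 1_{[0,\infty)}$ is a bounded operator $\mathcal K$ on $L^2(\mathbb R)$. Furthermore, $\rho_y(\omega)\le K\rho(\omega)/\omega^2$ a.e.*

*Proof.* Apply Lemma 3.1 with $\chi$ a coordinate of $\varphi(y_0)$, and with $c=\lambda C(\cdot-r)$ in the same coordinate. Shifting that coordinate of $\eta$ by $c$ multiplies its law by $\exp(\lambda\eta(r)-\lambda^2C(0)/2)$. Differentiate at $\lambda=0$, sum over coordinates, and use (3.2). This gives
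$$\mathrm E[\varphi(y(t))\cdot\eta(r)]=\frac\beta{\varepsilon^2}\int_0^tC(t-s)C(s-r)\,ds .$$
For $\mathrm{Re}\,\zeta>0$, let $L(\zeta)$, $\tilde\varphi$ and $\tilde\eta$ be the Laplace transforms at $\zeta$ of $\beta C$, $\varphi(y)$ and $\eta$. Put $Q=\int_0^\infty\int_0^\infty e^{-\zeta s-\bar\zeta r}C(s-r)\,ds\,dr>0$. Then
$$\mathrm E|\tilde\varphi|^2=Q/\varepsilon^2,\qquad \mathrm E|\tilde\eta|^2=dQ,\qquad \mathrm E\big[\tilde\varphi\cdot\overline{\tilde\eta}\big]=L(\zeta)Q/\varepsilon^2 .$$
The Cauchy-Schwarz inequality gives $|L(\zeta)|\le\varepsilon\sqrt d$. Now $\mathrm{Re}\,L$ is $\beta/2$ times the Poisson integral of the spectral measure, so that measure has a bounded density. The multiplier of $\mathcal K$ is the boundary value of $L$, so $\mathcal K$ is bounded.

Let $h$ be a smooth test function of compact support, and let a subscript $\tau$ denote translation to the right by $\tau$. For large $\tau$, equation (3.1) gives
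$$\langle h_\tau,\dot y\rangle=\langle h_\tau,J\varphi(y)+\eta\rangle-\langle\mathbf 1_{[0,\infty)}(\mathcal K^*h)_\tau,\varphi(y)\rangle .$$
As $\tau\to\infty$, the cutoff changes $(\mathcal K^*h)_\tau$ by $o(1)$ in $L^2$. The process $\varphi(y)$ has the bounded spectral density $\rho/\varepsilon^2$. Stationarity therefore yields $\mathrm E|\langle h,\dot y\rangle|^2\le K\int|\hat h|^2\rho$. Hence $\omega^2d\sigma_y=d\sigma_{\dot y}\le K\rho\,d\omega$. $\square$

The main estimate bounds $\rho$ from below. It would be false for linear $\varphi$, where the spectrum is bounded. Its proof is in Appendix C.

**Theorem 3.4.** *For all $W\ge1$ we have $\int_{-W}^W|\ln\rho|\,d\omega\le KW^4$.*

This bound provides Cameron-Martin shifts that decay rapidly in one direction of time.

**Lemma 3.2.** *Let $\Lambda>0$.*

*(a) The translation invariant space $\mathcal H_+=\{g\in\mathcal H:\int_0^\infty e^{\Lambda t}|g|\,dt<\infty\}$ is dense in $\mathcal H$.*

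*(b) If $b$ is bounded and supported in $[0,R]$, then $\inf_{c\in\mathcal H}\int_{-\infty}^Re^{-\Lambda t}|c-b|\,dt=0$.*

*Proof.* It suffices to treat scalar functions. On the strip $0<\mathrm{Re}\,\zeta<\Lambda+2$, let $h$ be the Poisson integral of the boundary values $\ln\rho(\omega)$ at $i\omega$ and $0$ on the other edge. The Poisson kernel decays exponentially, so $h$ is finite by Theorem 3.4. It is bounded above by Theorem 3.3.

Let $\tilde h$ be the harmonic conjugate that vanishes on the real axis, and put $Q(\zeta)=\exp(h+i\tilde h+\zeta^2)$. Then $|Q(a+i\omega)|\le Ke^{-\omega^2}$, and $|Q(i\omega)|=\rho(\omega)e^{-\omega^2}$ a.e. By Cauchy's theorem, the real function
$$c_0(t)=\frac1{2\pi}\int Q(a+i\omega)e^{(a+i\omega)t}\,d\omega$$
does not depend on $a\in[0,\Lambda+2)$.

Taking $a=0$ shows that $c_0\in\mathcal H$ and that $\hat c_0\ne0$ a.e. Taking $a=\Lambda+1$ shows that $e^{-(\Lambda+1)t}c_0(t)$ is bounded and square integrable, with a nowhere vanishing Fourier transform. So the translates of $c_0(-t)$ lie in $\mathcal H_+$ and span a dense subspace of $\mathcal H$, which proves (a). Also, the translates of $c_0$ span a dense subspace of $L^2(e^{-2(\Lambda+1)t}dt)$, which gives (b) by Cauchy-Schwarz. $\square$

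**3.3 Absence of invariant functions** We now compare trajectories that meet at a remote time. Given $c,g\in\mathcal H$ and $t\in\mathbb R$, put
$$\Theta=(U_t^c)^{-1}U_t^{c+g}.$$
Let $y$ and $y'$ be the solutions from $z+c+g$ and from $\Theta z+c$. Write $h=y'-y$ and $\psi=\varphi(y')-\varphi(y)$. The equality $U^c_t\Theta z=U_t^{c+g}z$ says that $h(t)=0$ and that
$$\Theta z=\Big(y_0+h(0),\ \eta+\beta\int_0^tC(\cdot-s)\psi(s)\,ds\Big). \tag{3.3}$$
Subtracting the two equations (3.1), we obtain
$$h(r)=\int_r^t\Big(g(s)-J\psi(s)-\beta\int_s^tC(s-s')\psi(s')\,ds'\Big)ds. \tag{3.4}$$
Fix $\Lambda\ge1$ with $\|J\|/\Lambda+\beta C(0)/\Lambda^2\le1/2$, and put $M=\big|\int_0^te^{\Lambda|s|}|g(s)|\,ds\big|$.

**Lemma 3.3.** *Let $z$ have law $\mu$.*

*(a) For $r$ between $0$ and $t$ we have $|\psi(r)|\le|h(r)|\le2Me^{-\Lambda|r|}$.*

*(b) The points $\Theta z$ are u.a.c. over any family of triples $(c,g,t)$ on which $M$ is bounded.*

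*(c) Let $F$ be $\Psi$-invariant and fix $c,g$. Then $F(\Theta z+c)-F(z+c+g)\to0$ in probability as $|t|\to\infty$.*

*Proof.* (a) Let $H=\sup_re^{\Lambda|r|}|h(r)|$, over $r$ between $0$ and $t$. Equation (3.4) gives $H\le M+H/2$.

(b) Two applications of Lemma 3.1 give $\mathrm E[\chi(\Theta z)e^{-\mathcal W}]=\mathrm E\chi$, where $\mathcal W=\mathcal W_t^{c+g}(z)-\mathcal W_t^c(\Theta z)$. By (3.1) and the antisymmetry of $J$,
$$\frac{\mathcal W_t^{c+g}(z)}\beta=V(y(t))-V(y(0))-\int_0^t\eta\cdot\varphi(y)+\frac\beta2\int_0^t\!\!\int_0^tC(r-s)\,\varphi(y(r))\cdot\varphi(y(s))\,dr\,ds .$$
Subtract the same formula for $y'$ and use (3.3). The result is
$$\frac{\mathcal W}\beta=V(y'(0))-V(y(0))+\int_0^t\eta\cdot\psi+\frac\beta2\int_0^t\!\!\int_0^tC(r-s)\,\psi(r)\cdot\psi(s)\,dr\,ds .$$
By (a), $\mathrm E|\mathcal W|\le K(M+M^2)$, however large $c$ is. The claim follows because, for every $a>0$,
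$$\mathrm P(\Theta z\in E)\le\mathrm P(\mathcal W>a)+e^a\mu(E).$$

(c) Put $Z_t=\Psi^t(z+c+g)$. By invariance, the difference in question equals $F(Z_t-g(t+\cdot))-F(Z_t)$ almost surely. Both families of points are u.a.c., since $\Psi$ preserves $\mu$ and the shifts have fixed Cameron-Martin norms. Also $g(t+\cdot)\to0$ locally uniformly. Apply Lemma 2.2. $\square$

**Theorem 3.5.** *For every $k$, the flow $\Psi$ is ergodic with respect to $\mu$.*

*Proof.* Let $F$ be bounded and invariant.

*Step 1: a force with a negligible past does not change $F$.* Suppose that $c_R\in\mathcal H$ and $\int_{-\infty}^0e^{\Lambda|s|}|c_R|\,ds\to0$ as $R\to\infty$. Use Lemma 3.3 with the pair $(0,c_R)$, and with times $t_R$ so negative that $F(\Theta z)-F(z+c_R)\to0$ in probability. Here $M\to0$, so $\Theta z\to z$ by (3.3). Lemma 2.2 gives
$$F(\cdot+c_R)\to F\quad\text{in }\mu\text{-measure}. \tag{3.5}$$

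*Step 2: drive the agents towards pure strategies.* Let $p\in\mathbb R^{kd}$ be a vector that gives one strategy of each agent a strictly largest coordinate. Then $\nabla^2V(y+\lambda p)\to0$ as $\lambda\to\infty$, locally uniformly in $y$. By Lemma 3.2, choose $c_R\in\mathcal H$ with
$$\int_{-\infty}^Re^{-\Lambda s}\big|c_R-Rp\mathbf 1_{[0,R]}\big|\,ds\le e^{-\Lambda R}.$$
Then (3.5) holds, and $\int_0^R|c_R-Rp|\le1$.

Fix $g\in\mathcal H_+$ and put $\iota(g)=\int_0^\infty g$. Let $\Theta_R$ correspond to the triple $(c_R,g,t_R)$. By Lemma 3.3(c) we can take $t_R\ge R$ so large that
$$F(\Theta_Rz+c_R)-F(z+c_R+g)\to0\quad\text{in probability}.$$
The points $\Theta_Rz$ and $z+g$ are u.a.c. So (3.5) and Lemma 2.2 allow us to delete $c_R$ from both terms, and $F(\Theta_Rz)\to F(z+g)$ in probability.

Since $\varphi$ is bounded, for fixed $z$ and $r>0$ equation (3.1) gives $y(r)=Rrp+O(1)$ as $R\to\infty$. Since $h(r)$ is bounded, it follows that $\psi(r)\to0$. Lemma 3.3(a) justifies dominated convergence in (3.3) and (3.4), so $\Theta_Rz\to(y_0+\iota(g),\eta)$. Lemma 2.2 now gives
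$$F(y_0,\eta+g)=F(y_0+\iota(g),\eta)\quad\text{a.e., for every }g\in\mathcal H_+. \tag{3.6}$$

*Step 3: $F$ is constant.* By Lemma 2.2, the shifts in $\mathbb R^{kd}\times\mathcal H$ that preserve $F$ form a closed set. By (3.6) this set contains $(-\iota(g),g)$ for all $g\in\mathcal H_+$. If the scalar functional $\iota$ is unbounded in the norm of $\mathcal H$, these shifts are dense. Then $F$ is constant.

Otherwise, extend $\iota$ to $\mathcal H$ and then to a measurable linear functional, acting on each coordinate. Put $w=y_0+\iota(\eta)$. In the variables $(w,\eta)$, the function $F$ is invariant under all Cameron-Martin shifts of $\eta$. Hence $F=f(w)$ for some $f$.

The identity $\iota(g(t+\cdot))=\iota(g)-\int_0^tg$ extends from $\mathcal H_+$ to $\mathcal H$, and then to almost every $\eta$. It shows that $\iota\ne0$. Applying it to $\eta$ and to $C$, and adding the integral of (3.1), we get
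$$w(\Psi^tz)=w(z)+\int_0^tB\varphi(y(s))\,ds,\qquad B=J-\beta\,\iota(C)I .$$

The matrix $B$ is invertible. Indeed, if $b^{\mathrm T}B=0$, then $b\cdot w$ is invariant. By Theorem 3.3 the spectral measure of $\varphi(y)$ has no atom at zero, so $\varphi(y_0)$ is orthogonal to all invariant functions. Integration by parts then gives
$$0=\mathrm E[(b\cdot w)(b\cdot\varphi(y_0))]=|b|^2/\beta .$$

The pair $(w,y_0)$ has a smooth positive density $m$, and $\mathrm E[\eta(0)\mid w,y_0]=\lambda(w-y_0)$ for some scalar $\lambda$. Consider the vector field
$$X(w,y_0)=\big(B\varphi(y_0),\ J\varphi(y_0)+\lambda(w-y_0)\big).$$
For a smooth compactly supported $\chi(w,y_0)$, the quantity $\mathrm E[F\cdot\chi\circ\Psi^t]$ is constant in $t$. Differentiating at $t=0$ gives $\mathrm{div}(fmX)=0$ in the sense of distributions. The same holds with $f$ replaced by $1$. Therefore $B\varphi(y_0)\cdot\nabla f(w)=0$. The range of $\varphi$ is open and $B$ is invertible, so $\nabla f=0$. $\square$

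*Proof of Theorem 3.1.* We may assume that $\int\mathcal F\,d\nu^{\otimes k}=0$. For each $G$ and each $T$, the function $\overline{\mathcal F}$ is also the conditional expectation of the time-$T$ average given the invariant sets. Hence
$$\mathrm E|\overline{\mathcal F}|\le\mathrm E\,\Big|\frac1T\int_0^T\mathcal F(\Phi(x,t))\,dt\Big| .$$
Along a subsequence given by Theorem 3.2, the right side converges to the corresponding quantity for $\Psi$. By Theorem 3.5 and the mean ergodic theorem, that quantity tends to zero as $T\to\infty$. So every sequence of values of $n$ has a subsequence along which $\mathrm E|\overline{\mathcal F}|\to0$. $\square$

## 4 Features and Optimization

Let $\omega_k(x)\subset\mathcal S^k$ be the projection onto the first $k$ copies of the $\omega$-limit set of $x$. For finite $n$, conservation of $V$ keeps this set away from the boundary, so it cannot equal $\mathcal S^k$. In the limit no gap remains.

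**Theorem 4.1.** *As $n\to\infty$, the Hausdorff distance between $\omega_k(x)$ and $\mathcal S^k$ tends to zero in probability. Consequently, for every local feature $\mathcal F$,*
$$\limsup_{t\to\infty}\mathcal F(\Phi(x,t))\to\max_{\mathcal S^k}\mathcal F,\qquad \liminf_{t\to\infty}\mathcal F(\Phi(x,t))\to\min_{\mathcal S^k}\mathcal F$$
*in probability.*

*Proof.* Cover $\mathcal S^k$ by finitely many balls of radius $\delta$ centered in it. For each ball choose a nonzero continuous feature that is nonnegative and supported in the ball. Its mean is positive, since $\nu$ has full support. By Theorem 3.1, with probability tending to one all these features have positive long-run averages. The trajectory then visits each ball at arbitrarily large times, so $\omega_k(x)$ meets the closure of each ball. Finally, the upper and lower limits of $\mathcal F$ along the trajectory are its extreme values on $\omega_k(x)$. $\square$

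The observed agents need not start from the Dirichlet law.

**Corollary 4.1.** *Theorems 3.1 and 4.1 hold, with the same limits, if the first $k$ copies start instead from any fixed absolutely continuous law, independently of the game and of the other copies. The uniform law on an arbitrarily small ball is an example.*

*Proof.* The joint law is multiplied by a fixed integrable function of the first $k$ copies. Events whose probability tends to zero keep this property. $\square$

The moments of the Dirichlet law make the predictions explicit. Write $(a)_r=a(a+1)\cdots(a+r-1)$.

**Corollary 4.2.** *The long-run average of a monomial $\prod_{i,a}x_{ia}^{r_{ia}}$ converges in probability to*
$$\prod_i\frac{\prod_a(\beta q_{ia})_{r_{ia}}}{(\beta)_{\sum_ar_{ia}}}.$$

For rational data this is computable in time polynomial in the input size and the degree. It depends on the payoffs only through $q$.

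## 5 Concluding Remarks

In a large random zero-sum network, the long-run statistics of any fixed set of agents are determined by the equilibrium and one further number. The equilibrium gives the mean, and $\beta$ gives the spread. The product of simplices, introduced in [21] as a relaxation of the union of all limit sets, describes locally a single typical one.

The result has limits. It gives no rate in $n$. It assumes dense Gaussian couplings that preserve a fully mixed equilibrium, and it starts the unobserved agents from an invariant law. Sparse networks, and initial conditions in which the whole population is far from this law, remain open.

## A Applications

Following [21], view each copy of $\Gamma$ as a market, and the payoff $u_i$ earned within that copy as the performance of firm $i$. Suppose the firm is in distress whenever $u_i<a$.

Since $u_i$ is multilinear, its minimum is attained at a pure profile. It can be computed by minimizing edge by edge for each strategy of $i$. If $a$ exceeds this minimum, [21] shows that some initial condition leads to recurring distress. Theorem 4.1 shows that in a large economy this happens with probability tending to one. By Corollary 4.1, starting the firm's own market near equilibrium does not prevent it.

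We can also say how often distress occurs. If $u_i$ is not constant, the set $\{u_i=a\}$ is $\nu$-null. Bounding the indicator of $\{u_i<a\}$ between continuous features, Theorem 3.1 shows that the long-run fraction of time in distress converges in probability to $\nu(u_i<a)$.

## B Proof of Theorem 3.2

We use the standard bound $\sup_n\mathrm Ee^{K\|A\|}<\infty$ on the operator norm, valid for every $K$. Put
$$C_n(t)=\frac{\varepsilon^2}n\,\mathrm E[\varphi(Y(t))\cdot\varphi(Y(0))].$$
By stationarity, $C_n$ is positive definite. Since $|\dot Y|\le K\|A\|\sqrt n$, we have $C_n(0)-C_n(t)\le Kt^2$. Pass to a subsequence along which $C_n\to C$ locally uniformly. The copies are exchangeable, so (3.2) will follow from the convergence in law.

*Removing the observed copies.* Fix $k$ and $T$, and write $Y=(y,w)$ with $y\in\mathbb R^{kd}$. Then
$$\dot y=A_0\varphi(y)+B\varphi(w),\qquad \dot w=A_1\varphi(w)-B^{\mathrm T}\varphi(y).$$
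Here $A_0\to J$ in probability. The entries of $B$ are independent $N(0,\varepsilon^2/n)$ variables, and $B$ is independent of $A_1$ and $Y(0)$.

Let $w^\circ$ solve $\dot w^\circ=A_1\varphi(w^\circ)$ with $w^\circ(0)=w(0)$. For $0\le s\le t\le T$ put
$$M(t,s)=\frac{\partial w^\circ(t)}{\partial w^\circ(s)},\qquad R(t,s)=\nabla^2V(w^\circ(t))\,M(t,s).$$
These matrices are independent of $B$ and have norm at most $e^{T\|A_1\|}$.

The linearized effect of $y$ on $w$ is $v(t)=-\int_0^tM(t,s)B^{\mathrm T}\varphi(y(s))\,ds$. It satisfies $\sup_t|v(t)|=O_{\mathrm P}(1)$. Given $(A_1,w(0))$, the $O(n)$ entries of $M(t,s)B^{\mathrm T}$ are Gaussian with variance at most $\varepsilon^2e^{2T\|A_1\|}/n$. Since $\varphi(y)$ is bounded, it follows that $\mathrm E\int_0^T\|v(t)\|_4^4\,dt\le K/n$.

By Taylor's theorem, the error $r=w-w^\circ-v$ satisfies $|\dot r|\le\|A_1\|(|r|+K\|v\|_4^2)$. Hence $\sup_t|r(t)|=O_{\mathrm P}(n^{-1/2})$. Setting $\eta_n=B\varphi(w^\circ)$, we obtain
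$$\dot y(t)=J\varphi(y(t))+\eta_n(t)-\int_0^tBR(t,s)B^{\mathrm T}\varphi(y(s))\,ds+o_{\mathrm P}(1), \tag{B.1}$$
where the error is measured in $L^1[0,T]$.

*Self-averaging.* Consider the two quantities
$$a_n=\frac{\varepsilon^2}n\,\varphi(w^\circ(t))\cdot\varphi(w^\circ(s)),\qquad b_n=\frac{\varepsilon^2}n\operatorname{tr}R(t,s).$$
Since $|w-w^\circ|=O_{\mathrm P}(1)$ and $a_n$ is bounded, $\mathrm Ea_n\to C(t-s)$. For fixed $A_1$, the point $w^\circ(s)$ has law $\nu^{\otimes(n-k)}$, and $\operatorname{tr}R$ is the divergence of $\varphi(w^\circ(t))$ as a function of this point. Integration by parts gives $\mathrm Eb_n=\beta\,\mathrm Ea_n$.

Regard $a_n$ and $b_n$ as functions of $w(0)$ and of the standard Gaussians in $A_1$. Differentiate in a unit direction. Up to factors $Ke^{K\|A_1\|}$, the derivatives have the following sizes:

- $n^{-1/2}$ for $A_1$, in Frobenius norm;
- $1$ for $w^\circ$, by Gronwall's inequality and $|\varphi(w^\circ)|\le K\sqrt n$;
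- $1$ for $\nabla^2V(w^\circ)$, $M$ and $R$, in Frobenius norm, again by Gronwall's inequality.

So the gradients of $a_n$ and $b_n$ have norm at most $Ke^{K\|A_1\|}n^{-1/2}$. The log-concave measure $\nu$ satisfies a Poincaré inequality [7], as does the Gaussian measure, and this inequality passes to products with the same constant. Therefore $a_n$ and $b_n$ have variance $O(1/n)$.

*Passing to the limit.* Given $(A_1,w(0))$, the matrix $BRB^{\mathrm T}$ has mean $b_nI$, and its entries have variance at most $K\|R\|^2/n$. So $BR(t,s)B^{\mathrm T}\to\beta C(t-s)I$ in mean square, uniformly in $s$ and $t$.

Under the same conditioning, $\eta_n$ has independent Gaussian coordinates with covariance $a_n$. It is tight because $\mathrm E|\dot\eta_n|^2\le K$, and it is independent of $y(0)$. Hence $(y(0),\eta_n)$ converges in law to $\mu$ on $[0,T]$. By (B.1) and Gronwall's inequality, $y$ is uniformly $o_{\mathrm P}(1)$-close to the solution of (3.1) from $(y(0),\eta_n)$. Continuous dependence on the data completes the proof. $\square$

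## C Proof of Theorem 3.4

Here $k=1$. For a function $f$ on $\mathbb R^d$, the symbols $\sigma_f$, $\rho_f$ and $v_j^f$ refer to the stationary process $f(y(t))$.

The idea is to count the bits needed to describe a path. By (3.1), the force $\eta$ is a Lipschitz function of the pair $(y,\dot y)$. So $y$ is at least as hard to describe as the Gaussian process $\eta$. On the other hand, by Theorem 3.3 the spectrum of $y$ is small wherever that of $\eta$ is small. If a nonlinear function $f(y)$ also had very small Fourier coefficients, these would impose further constraints on $y$, and $y$ would be too easy to describe.

**Lemma C.1.** *Let $f:\mathbb R^d\to\mathbb R$ be smooth and bounded, with bounded derivatives. Let $e$ be a unit vector and $m=\partial_ef$. For every $c>0$ there is a $K$ such that the following holds for all $W\ge K$ and $\delta>0$. Put $\Sigma=\{|\omega|\le W:\rho(\omega)>\delta\}$. If $I\subset[-W,W]$ is measurable and $\sigma_m(\Sigma-\omega)\ge c$ for all $\omega\in I$, then*
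$$\int_I\ln^+\frac\delta{\rho_f}\,d\omega\le KW\ln W .$$

*Proof.* By symmetry we may assume $I=-I$. Fix $\theta\in(0,1)$ and put $\ell=\ln^+(\delta/(\rho_f+\theta))$. It suffices to bound $\int_I\ell$ uniformly in $\theta$, and we may assume that this integral is positive. We work in $L^2[0,T]$ with $T$ large. Constants do not depend on $W$, $\delta$, $\theta$ or $T$. Put $N=TW$.

We use the real orthonormal basis $b_j(t)=T^{-1/2}(\cos\omega_jt+\sin\omega_jt)$, $j\in\mathbb Z$. Call $j$ *low* if $|\omega_j|\le W$, and let $P$ be the projection onto the low modes. By Lemma 2.1, we can choose symmetric sets $\mathsf B$ and $\mathsf S$ of low indices whose cells converge in measure to $I$ and $\Sigma$, and such that $v_j^\eta\ge\delta$ on $\mathsf S$. Let $\Pi$ be the projection onto the modes in $\mathsf S$. Give $j\in\mathsf B$ the weight $\ell_j=\ln^+(\delta/(v_j^f+\theta))$. Then $\frac{2\pi}T\sum_{\mathsf B}\ell_j\to\int_I\ell$.

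Write $\eta=\eta_{\rm lo}+\eta_{\rm hi}$, where the two parts are independent stationary processes with spectra inside and outside $[-W,W]$. By Lemma 2.1, $\mathrm E\|(1-P)\eta_{\rm lo}\|^2=o(T)$.

*Step 1: good samples.* Write $m$ also for the function $m(y(t))$. The index sets and the weights are symmetric, so
$$\mathrm E\sum_{j\in\mathsf B}\ell_j\|\Pi(mb_j)\|^2=\frac1T\sum_{j\in\mathsf B,\ j'\in\mathsf S}\ell_j\,v^m_{j'-j}.$$
The step functions of $\ell_j\mathbf 1_{\mathsf B}$ and $\mathbf 1_{\mathsf S}$ converge in $L^2$, so their cross-correlation converges uniformly to a continuous function. By Lemma 2.1, the last expression multiplied by $2\pi/T$ tends to
$$\frac1{2\pi}\int_I\ell(\omega)\,\sigma_m(\Sigma-\omega)\,d\omega\ \ge\ \frac c{2\pi}\int_I\ell .$$
Also $\|\Pi(mb_j)\|\le\sup|m|$. Hence there is a $c_1>0$, depending only on $c$ and $\sup|m|$, such that the following event has probability at least $2c_1$:

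(i) The indices $j\in\mathsf B$ with $\|\Pi(mb_j)\|\ge2c_1$ carry at least a fraction $c_1$ of the total weight.

Let $D$ be the operator on $\mathbb R^d$-valued low modes that multiplies mode $j$ by $v_j^y+v_j^\eta+\theta$. Call a sample *good* if it satisfies (i) and also:

(ii) $\|\dot y\|^2\le KT$, and each of $|y(0)|$, $|y(T)|$ and $\|(1-P)\eta_{\rm lo}\|$ is at most $\sqrt{\theta T}$.

(iii) $\langle Py,D^{-1}Py\rangle\le KN$ and $\sum_{j\in\mathsf B}\langle b_j,f(y)\rangle^2/(v_j^f+\theta)\le KN$.

By Markov's inequality, for a suitable $K$ and all large $T$ the good samples have probability at least $c_1$.

*Step 2: labels.* We give each good sample a label with three parts. Fix a small $\kappa>0$, to be chosen in Step 3.

The first part is a path $\bar y$ with $\sup_t|y-\bar y|\le\kappa$, taken from a fixed list of $e^{KT}$ paths. To construct the list, record on each unit interval the integer $E=1+\lceil\int|\dot y|^2\rceil$. By (ii) there are at most $e^{KT}$ such sequences. Cut each interval into $\lceil16E/\kappa^2\rceil$ equal pieces, so that $y$ moves by at most $\kappa/4$ on each piece. At the $O(T)$ cut points, record the nearest point of a fixed fine lattice. There are polynomially many choices for the first point and boundedly many for each later one.

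Put $\bar m=m(\bar y)$. If $\kappa$ is small, (i) shows that the indices with $\ell_j>0$ and $\|\Pi(\bar mb_j)\|\ge c_1$ carry at least a fraction $c_1$ of the weight. The Gram matrix of these vectors $\Pi(\bar mb_j)$ has norm at most $\sup m^2$. Apply Theorem 2.1 to its off-diagonal part. This splits the indices into boundedly many classes, on each of which the Gram matrix is at least $c_1^2/2$. Let $\mathsf B'$ be the heaviest class; it depends only on $\bar y$. Let $Z$ be the span of the vectors $\Pi(\bar mb_j)$, $j\in\mathsf B'$. Then $\dim Z=|\mathsf B'|$, and
$$\sum_{\mathsf B'}\ell_j\ge\frac1K\sum_{\mathsf B}\ell_j,\qquad \sum_{j\in\mathsf B'}\langle b_j,\bar mu\rangle^2\ge\frac{c_1^2}2\|u\|^2\quad\text{for }u\in Z. \tag{C.1}$$

Let $P'$ be the projection onto the orthogonal complement of $Ze$ within the low modes. The second and third parts of the label specify $P'y$ and $(\langle b_j,f(y)\rangle)_{j\in\mathsf B'}$, each up to distance $\sqrt{\theta N}$.

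To count the labels, we use a covering bound that follows by comparing volumes. If $Q\ge\theta$ acts in dimension at most $KN$, then the ellipsoid $\langle x,Q^{-1}x\rangle\le KN$ is covered by $e^{KN}\det(Q/\theta)^{1/2}$ balls of radius $\sqrt{\theta N}$.

By (iii), the vector $P'y$ lies in such an ellipsoid, with $Q$ the compression of $D$ to the range of $P'$. The determinant of this compression equals $\det D$ times the determinant of the compression of $D^{-1}$ to $Ze$. The latter is at most $\delta^{-|\mathsf B'|}$, because $Z$ uses only modes in $\mathsf S$. For the third part we take $Q=\mathrm{diag}(v_j^f+\theta)_{j\in\mathsf B'}$. Using (C.1), we conclude that
$$\ln\#\{\text{labels}\}\le KN+\frac12\ln\det(D/\theta)-\frac1K\sum_{\mathsf B}\ell_j. \tag{C.2}$$

*Step 3: the label and $\eta_{\rm hi}$ nearly determine $\eta_{\rm lo}$.* Consider two good samples with the same label and the same $\eta_{\rm hi}$, and let $\Delta$ denote differences between them. The constants in this step do not depend on $\kappa$. By (3.1) and Theorem 3.3,
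$$\|\Delta\dot y-\Delta\eta\|\le K\|\Delta y\|. \tag{C.3}$$
By (ii), $\|(1-P)\Delta\eta\|\le2\sqrt{\theta T}$. Integration by parts and (ii) also give
$$\big|\widehat{\Delta\dot y}_j-i\omega_j\widehat{\Delta y}_j\big|\le4\sqrt\theta. \tag{C.4}$$
Divide (C.4) by $|\omega_j|$ and sum the squares over the modes that are not low. With (C.3), this yields
$$\|(1-P)\Delta y\|\le\frac KW\|\Delta y\|+K\sqrt{\theta T}.$$
Let $ue$, with $u\in Z$, be the projection of $\Delta y$ onto $Ze$. The second part of the label now gives
$$\|\Delta y-ue\|\le\frac KW\|\Delta y\|+K\sqrt{\theta N}.$$
The first part gives the pointwise bound $|\Delta f(y)-\bar mu|\le K(|\Delta y-ue|+\kappa|\Delta y|)$. Combining it with the third part and (C.1), we find
$$\|u\|\le K\big(\sqrt{\theta N}+\|\Delta y-ue\|+\kappa\|\Delta y\|\big).$$
Choose $\kappa$ small and $W$ large. The last two displayed inequalities then imply $\|\Delta y\|\le K\sqrt{\theta N}$. Applying (C.3) and (C.4) to the low modes gives
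$$\|\Delta\eta_{\rm lo}\|\le KW\sqrt{\theta N}.$$

*Step 4: a Gaussian cannot be covered so cheaply.* Condition on $\eta_{\rm hi}$. By Step 3, on good samples $\eta_{\rm lo}$ lies in a union of balls of radius $KW\sqrt{\theta N}$, one for each label.

Let $\mathcal C$ be the covariance operator of $\eta_{\rm lo}$ on $[0,T]$, and put $\lambda=\theta W^2$. For every center $x$,
$$\mathrm E\,e^{-\|\eta_{\rm lo}-x\|^2/2\lambda}\le\det(1+\mathcal C/\lambda)^{-1/2}.$$
So each ball has probability at most $e^{KN}\det(1+\mathcal C/\lambda)^{-1/2}$.

The operator $\mathcal C$ is the compression to $[0,T]$ of the Fourier multiplier $\rho\mathbf 1_{[-W,W]}$. Jensen's inequality, applied to each eigenvector of $\mathcal C$, gives
$$\ln\det(1+\mathcal C/\lambda)\ge\frac{dT}{2\pi}\int_{-W}^W\ln\Big(1+\frac\rho\lambda\Big)\ge\frac{dT}{2\pi}\int_{-W}^W\ln\Big(1+\frac\rho\theta\Big)-KN\ln W .$$
On the other hand, Lemma 2.1 and the bound $\rho_y\le K\rho/\omega^2$ give
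$$\ln\det(D/\theta)=\frac{dT}{2\pi}\int_{-W}^W\ln\Big(1+\frac{\rho_y+d\,\rho}\theta\Big)+o(T)\le\frac{dT}{2\pi}\int_{-W}^W\ln\Big(1+\frac\rho\theta\Big)+KN .$$
We combine these estimates with (C.2) in a union bound. The two integrals cancel, leaving
$$\ln c_1\le KN\ln W-\frac1K\sum_{\mathsf B}\ell_j .$$
Divide by $T$, let $T\to\infty$, and then let $\theta\downarrow0$. $\square$

*Proof of Theorem 3.4.* Take an agent $i$ with at least two strategies, and let $e$ be the normalized projection under $P_i$ of the indicator of one strategy $a$. Then $\partial_e^2V$ is a positive multiple of $x_{ia}(1-x_{ia})$, so $\partial^3_eV\not\equiv0$.

First apply Lemma C.1 with $f=\partial_e^2V$ and $m=\partial_e^3V$. Then $\sigma_m\neq0$. Since $C(0)>0$, there are a $\delta>0$ and a bounded set $\Sigma_0$ of positive measure on which $\rho>\delta$. Now
$$\int\sigma_m(\Sigma_0-\omega)\,d\omega=|\Sigma_0|\,\sigma_m(\mathbb R)>0 .$$
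So the hypothesis of the lemma holds for some $c>0$, some bounded set $I$ of positive measure, and all large $W$. We conclude that the even function $\rho_*=\rho_{\partial_e^2V}$ is not a.e. zero.

Next take $f=\partial_eV$ and $m=\partial_e^2V$. Then $d\sigma_m\ge\rho_*\,d\omega$, and $\rho_f\le\rho/\varepsilon^2$ by (3.2). By Lebesgue's density theorem there are $c_0,\delta_0,l>0$, a point $\omega_*$, and an interval $I_0$ of length $l$ such that:

- $\rho_*\ge c_0$ on $[\omega_*-2l,\omega_*+2l]$, outside a set of measure at most $l/4$;
- $\rho>\delta_0$ on at least half of $I_0$.

Suppose that $\rho>\delta$ on at least half of an interval $I$ of length $l$. Let $I'=I\pm\omega_*+r$ with $|r|\le l$, and let $W$ be large enough for Lemma C.1 and such that $I,I'\subset[-W,W]$. Then $\sigma_m(\Sigma-\omega)\ge c_0l/4$ for every $\omega\in I'$. Lemma C.1 gives
$$\int_{I'}\ln^+(\delta/\rho)\le KW\ln W ,$$
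with $K$ independent of $I$ and $\delta$. By Markov's inequality, $\rho>\delta'$ on at least half of $I'$, where $\ln(1/\delta')=\ln(1/\delta)+2KW\ln W/l$.

Two such moves translate an interval by $l$, by $-l$, or not at all. So each interval $I_0+jl$ is reached from $I_0$ in $O(|j|+1)$ moves, with $W=O(|j|+1)$ throughout. Therefore
$$\int_{I_0+jl}\ln^+(1/\rho)\le K(|j|+1)^3 .$$
Summing over $j$, and recalling that $\rho$ is bounded above, proves the theorem. $\square$
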